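# Online Stochastic Generalized Assignment with Mean Demands Only

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized magician problem when the demand distributions are unknown. Demands lie in $[0,1]$, the bin has integer capacity $k\ge2$, and an item can be accepted only while a full unit remains. The magician is given upper bounds on the mean demands, with sum at most $k$, and nothing else. When demands do not react to decisions and are revealed even after a rejection, we determine the optimal worst-case acceptance probability $\Gamma_k$ exactly. Knowing the distributions does not raise it, and it exceeds the classical known-distribution guarantee $1-1/\sqrt k$ for every $k$. When rejected demands stay hidden and demands may react to past decisions, we lose only an additional $O(k^{-3/4}\sqrt{\log k})$. If the guarantee must hold at every stopping time, the optimum is exactly $1-1/Q(k)$, where $Q$ is Ramanujan's function. We apply these results to online generalized assignment with known independent arrivals, measured against the linear programming benchmark.

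## 1 Introduction

In the online generalized assignment problem (GAP), items arrive one at a time and are packed into bins or rejected. We consider demands that are disclosed only after the decision, as with the running time of a computing job. The standard approach routes items according to a linear program (LP) and gives each bin a *magician*, whose task is to accept every item with probability at least $\gamma$. Alaei et al. [2013] obtained $\gamma=1-1/\sqrt k$ for capacity $k$, using thresholds computed from the demand distributions.

Li et al. [preprint] introduced a *modified* generalized magician problem (GMP), in which only a stochastically larger distribution is known. They compute thresholds from this overestimate and prove that the guarantee survives when both distributions are Bernoulli. Their formulation suggests a question:

> How much acceptance probability must a magician give up because it does not know the demand distribution?

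For general demands, the threshold procedure can give up all of it. Let $k=4$ and $\gamma=1/2$, and consider four items whose overestimated demand is always $1$. The thresholds on used capacity are $0,0,1,1$, and ties are accepted with probabilities $\frac12,1,\frac12,1$. Suppose the true demand is always $3/4$. Exactly one of the first two items is accepted, then the third, and the fourth is never accepted.

We show that a different procedure gives up nothing in the worst case, and that it needs only the mean of the overestimate.

**Contributions.** Throughout, demands lie in $[0,1]$, $k\ge2$ is an integer, and acceptance requires a full unit of remaining capacity.

1. Suppose demands do not react to decisions and are always revealed. A magician knowing only bounds on the conditional means attains an explicit ratio $\Gamma_k$. No magician has a better worst-case ratio, even for a known i.i.d. distribution (Theorems 3.4 and 3.5). This determines the optimal ratio of the modified GMP and of the original GMP.
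2. For GAP with known independent arrivals and overestimated mean demands, we earn a $\Gamma_k$ fraction of the corresponding LP value. The factor is tight for non-stationary arrivals, among policies that never risk overflow (Theorem 4.1).
3. With hidden rejected demands, which may also react to past decisions, we attain $\Gamma_k-O(k^{-3/4}\sqrt{\log k})$ (Theorem 5.3). In the same setting we attain $1-1/Q(k)>1-1/\sqrt k$ at every stopping time, which is optimal for that stronger requirement (Theorem 5.1).

The main idea is to simulate a Bernoulli magician and average its decisions over the simulation. The resulting fractional policy can be rounded online without changing any acceptance probability.

**Related work.** For Bernoulli demands with known probabilities, Alaei [2014] proved the ratio $1-1/\sqrt{k+3}$. Jiang et al. [2022] showed that his threshold rule is optimal and that the Poisson limit is the worst case. Their tight constants $\gamma_k^*$ appeared earlier in Wang et al. [2018]. Our $\Gamma_k$ is the analogous constant for $k-1$ units and load $k$. For general demands revealed after the decision, the best published GMP bound we know is $1-1/\sqrt k$. Yoshinaga and Kawase [2023] allow overflow, with known distributions and $k=1$.

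Aminian et al. [2026] showed that the Erlang loss formula gives the optimal ratio among *stationary* schemes for Bernoulli demands. Theorem 5.1 concerns general unknown demands, and its upper bound covers all magicians. Other kinds of limited information do have a price. For Bernoulli demands and $k\ge2$, no constant number of samples per item recovers the optimal ratio [Dughmi et al., 2026]. In the i.i.d. prophet inequality, mean-only information is strictly weaker than full information [Feng et al., 2026].

Several of our tools are borrowed. The quantile rule is that of Alaei [2014] and Alaei et al. [2013]. The monotonicity in Lemma 3.2 extends Theorem 3.4 of Li et al. Replacing a $[0,1]$ observation by a coin toss is familiar from Agrawal and Goyal [2012], and the invariant in Lemma 3.3 parallels list scheduling [Graham, 1966]. Convexity properties of Erlang's formula are due to Jagers and van Doorn [1986] and Harel [1990]; we prove the versions we use.

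## 2 Preliminaries

Write $[T]=\{1,\dots,T\}$ and $z^+=\max\{z,0\}$. Complete proofs of all statements are in the appendix.

Each bin $u$ has capacity $c_u\ge k$. Independently over $t\in[T]$, an item of type $v$ arrives with known probability $p_{tv}$. Its demand is drawn independently from an unknown distribution on $[0,1]$ with mean $d_v$, and is revealed after the decision. Packing it into $u$ earns a known reward $r_{uv}\ge0$. A policy is *safe* if it packs only into bins with at least one unit remaining.

**Linear program benchmark.** Let $\mathrm{LP}(\mathbf d)$ be the value of
$$\max_{x\ge0}\ \sum_{t,u,v}r_{uv}x_{tuv}\quad\text{s.t.}\quad \sum_u x_{tuv}\le p_{tv}\ \ \forall t,v,\qquad \sum_{t,v}d_vx_{tuv}\le c_u\ \ \forall u. \tag{1}$$

**Lemma 2.1.** *A safe policy that decides on each item before seeing its demand earns at most $\mathrm{LP}(\mathbf d)$ in expectation, even if it knows all types and distributions in advance.*

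The LP does not bound an optimum that foresees the demands, contrary to Lemma 2.1 of Li et al. With one bin of capacity $k$, unit rewards and Bernoulli$(1/2)$ demands, that optimum is at least $T/2$, while the LP value is at most $2k$. We therefore state all GAP guarantees against the LP.

**The constants.** For $\gamma\in[0,1]$, define functions on $\mathbb R$ by
$$\varphi_0(s)=\gamma s^+,\qquad \varphi_j(s)=\int_0^\infty e^{-w}\bigl(\varphi_{j-1}(s-w)-(1-\gamma)\bigr)^+dw\quad(j\ge1).$$
For an integer $K\ge1$, let
$$\Gamma(K,k)=\max\{\gamma\in[0,1]:\varphi_{K-1}(k)\le1-\gamma\},\qquad \Gamma_k=\Gamma(k-1,k).$$
The maximum exists by continuity in $\gamma$. It is positive because $\varphi_j\le\varphi_0$.

**Lemma 2.2.** *Each $\varphi_j$ is convex and nondecreasing, and vanishes for $s\le0$. For $j\ge1$,*
$$\varphi_j'=\bigl(\varphi_{j-1}-\varphi_j-(1-\gamma)\bigr)^+. \tag{2}$$

Ramanujan's function is $Q(k)=\sum_{j=0}^{k-1}\prod_{i=1}^j(1-i/k)$. It satisfies $Q(k)\sim\sqrt{\pi k/2}$ [Flajolet et al., 1995].

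## 3 Mean-only GMP

**Definition 3.1 (mean-only GMP).** We are given an integer $k\ge2$ and fixed numbers $\mu_1,\dots,\mu_T\in[0,1]$ with $\sum_t\mu_t\le k$. The demands $Y_t\in[0,1]$ have an unknown joint law, are independent of the magician's coins, and satisfy
$$\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1}]\le\mu_t.$$
At time $t$ the magician chooses $J_t\in\{0,1\}$ and then observes $Y_t$. It may choose $J_t=1$ only if $W_t:=\sum_{s<t}J_sY_s\le k-1$. It is *$\gamma$-conservative* if $\Pr[J_t=1]\ge\gamma$ for every $t$ and every such law.

The modified GMP is the special case in which demands are i.i.d. and $\mu_t$ is the mean of the overestimated distribution.

For a finitely supported distribution $\rho$ and $a\in(0,1]$, let $\theta$ be the smallest point with $\rho((-\infty,\theta])\ge a$. The *quantile rule* is
$$q[\rho,a](w)=\begin{cases}1&w<\theta,\\ \bigl(a-\rho((-\infty,\theta))\bigr)/\rho(\{\theta\})&w=\theta,\\ 0&w>\theta.\end{cases}$$
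We set $q[\rho,0]=0$. The rule selects the lowest mass $a$ of $\rho$.

Our procedure, the *averaging magician*, takes $K=k-1$ and $\gamma=\Gamma(K,k)$. It maintains three distributions $\sigma_t,\pi_t,\rho_t$, each initially the point mass at $0$.

1. **Thresholds.** Let $q_t=q[\sigma_t,\gamma]$. Obtain $\sigma_{t+1}$ by moving mass $\mu_tq_t(j)\sigma_t(j)$ from each integer $j$ to $j+1$.
2. **Averaging.** Let $a_t=\sum_jq_t(j)\pi_t(j)$. On receiving the input $y_t=Y_t$, obtain $\pi_{t+1}$ by moving mass $y_tq_t(j)\pi_t(j)$ from each $j$ to $j+1$.
3. **Rounding.** Accept item $t$ with probability $q[\rho_t,a_t](W_t)$. After seeing $y_t$, obtain $\rho_{t+1}$ by moving mass $q[\rho_t,a_t](w)\rho_t(w)$ from each $w$ to $w+y_t$.

Step 1 builds the Bernoulli threshold magician. In Step 2, $a_t$ is the probability that this magician would accept if each observed $y_s$ were replaced by a Bernoulli$(y_s)$ variable. In Step 3, $\rho_t$ is the law of $W_t$ given the observed demands, so it can be computed without knowing their distribution.

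**Analysis.** The first lemma shows that the numbers $a_t$ form a good fractional policy.

**Lemma 3.2.** *Let $K\ge1$ and $\gamma=\Gamma(K,k)$, and run Steps 1 and 2 on inputs $y_t\in[0,1]$.*

*(a) For every input sequence and every $t$, $\ \sum_{s<t}a_sy_s+a_t\le K$.*

*(b) If $(y_t)$ is adapted to a filtration $(\mathcal F_t)$ and $\mathbb E[y_t\mid\mathcal F_{t-1}]\le\mu_t$, then $\mathbb E[a_t]\ge\gamma$.*

The second lemma rounds this policy, although each decision precedes its demand.

**Lemma 3.3.** *Fix sequences $a_t,y_t\in[0,1]$ and run Step 3 with demands $y_t$. Then $\Pr[J_t=1]=a_t$. Whenever $J_t=1$, we have $W_t<\sum_{s<t}a_sy_s+a_t$.*

**Theorem 3.4.** *The averaging magician is $\Gamma_k$-conservative for the mean-only GMP. It uses $O(k+t)$ arithmetic operations at time $t$.*

For the converse, let $\mathcal I_T$ have $T\ge k$ i.i.d. demands. Each equals $1$ with probability $p=k/T-1/T^2$ and equals $\varepsilon=1/T^2$ otherwise. Their mean is at most $k/T$.

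**Theorem 3.5.** *Let $\beta_T$ be the largest value of $\min_t\Pr[J_t=1]$ on $\mathcal I_T$ for a magician that knows the distribution. Then $\limsup_{T\to\infty}\beta_T\le\Gamma_k$.*

The reason is that the first accepted item is almost always tiny, which leaves room for only $k-1$ unit demands. Together, the two theorems show that the original, modified and mean-only problems all have optimal worst-case ratio $\Gamma_k$.

Suppose instead that acceptance is allowed whenever $W_t<k$, so that the last item may overflow. Taking $K=k$ in the two lemmas gives the ratio $\Gamma(k,k)$. This is the Bernoulli optimum $\gamma_k^*$ (see A.3), now attained for arbitrary unknown demands.

## 4 Main algorithm

We now return to GAP. The algorithm receives estimates $\tilde d_v\in[d_v,1]$.

**Algorithm 1: Mean-only GAP**

1. Compute an optimal solution $x$ of $\mathrm{LP}(\tilde{\mathbf d})$.
2. For each bin $u$, start an averaging magician with capacity $k$ and bounds $\mu_t^u=\frac{k}{c_u}\sum_v\tilde d_vx_{tuv}$.
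3. For each $t\in[T]$:
   - Obtain the decision $J^u_t$ of every magician.
   - Observe the type $v$, and route the item to bin $u$ with probability $x_{tuv}/p_{tv}$ (to no bin with the remaining probability).
   - If it is routed to $u$ and $J_t^u=1$, pack it. Otherwise reject it.
   - Observe its demand $d'_t$. Give magician $u$ the demand $Y^u_t=\frac k{c_u}d'_t$ if the item was routed to $u$, and $Y_t^u=0$ otherwise.

**Theorem 4.1.** *Algorithm 1 is safe and earns at least $\Gamma_k\,\mathrm{LP}(\tilde{\mathbf d})$ in expectation. If also $\tilde d_v\le(1+\eta)d_v$ for all $v$, it earns at least $\frac{\Gamma_k}{1+\eta}\mathrm{LP}(\mathbf d)$. Conversely, for every $\gamma>\Gamma_k$ there is a one-bin instance with capacity $k$, known distributions and non-stationary arrivals on which every safe online policy earns less than $\gamma\,\mathrm{LP}(\mathbf d)$.*

Thus a learning phase only has to estimate one number per type. We do not claim that $\Gamma_k$ is optimal for GAP with i.i.d. arrivals.

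## 5 Censored and reactive demands

The averaging magician uses the demands of rejected items, and it assumes that demands ignore its decisions. We now drop both assumptions.

Feedback is *censored* if $Y_t$ is seen only when $J_t=1$. Demands are *reactive* if they may depend on the entire past. Formally, let $\mathcal F_t$ contain all demands, decisions and coins through time $t$. We require only that $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\mu_t$ and that the coin used at time $t$ be independent of $(\mathcal F_{t-1},Y_t)$.

A magician is *anytime $\gamma$-conservative* if $\Pr[J_\tau=1]\ge\gamma$ for every random index $\tau\in[T]$ with $\{\tau=t\}\in\mathcal F_{t-1}$ for all $t$. This protects an item whose position is chosen by watching the bin.

For real $x$ and $R>0$, define
$$H(x,R)=\int_0^\infty e^{-Rw}(1+w)^x\,dw,\qquad B(x,R)=\frac1{R\,H(x,R)}.$$
Here $B$ is Erlang's loss formula, continued to real $x$. Put $A(x,R)=1-B(x,R)$ for $x>0$ and $A(x,R)=0$ for $x\le0$. For $x>0$, set $A(x,0)=1$, which is the limiting value. The *Erlang magician* accepts item $t$ with probability
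$$A_t=A\Bigl(k-1-W_t,\ k-\sum_{s<t}\mu_s\Bigr).$$

**Analysis.** The key fact is that $A_t$ is a submartingale under every admissible demand process.

**Theorem 5.1.** *With censored feedback and reactive demands, the Erlang magician is anytime $(1-1/Q(k))$-conservative. For every larger $\gamma$ and all large $T$, no magician is anytime $\gamma$-conservative on $\mathcal I_T$, even with a known distribution and uncensored feedback.*

**Corollary 5.2.** *For every $k\ge2$,*
$$1-\frac1{\sqrt k}<1-\frac1{Q(k)}\le\Gamma_k\le1-\frac{e^{-k}k^k}{k!}.$$
*In particular, $1-\Gamma_k=\Theta(k^{-1/2})$.*

| $k$ | $1-1/\sqrt k$ | $1-1/Q(k)$ | $\Gamma_k$ |
|---|---|---|---|
| 2 | 0.293 | 0.333 | 0.333 |
| 3 | 0.423 | 0.471 | 0.482 |
| 4 | 0.500 | 0.549 | 0.567 |

For the ordinary fixed-time guarantee, censoring and reactivity together cost at most a lower-order term.

**Theorem 5.3.** *With censored feedback and reactive demands, there is a magician that knows only $k$ and the $\mu_t$ and has conservative ratio $\Gamma_k-O(k^{-3/4}\sqrt{\log k})$. The implied constant is absolute.*

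Either magician can be used in Algorithm 1, with its own ratio in place of $\Gamma_k$. The algorithm then observes only the demands of packed items.

## 6 Conclusions

In the worst case, bounds on the mean demands are as useful to a magician as the full distributions. This holds exactly at fixed times when demands are non-reactive and always revealed. It also holds exactly at stopping times, even under censoring. We leave open whether $\Gamma_k$ is exactly attainable under censoring for $k\ge3$. We also leave open whether a dominating distribution suffices to match the known-distribution ratio instance by instance.

## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 43(2):930–972, 2014.

S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. *APPROX*, 2013.

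M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

S. Dughmi, V. Livanos, and P. Nuti. Optimal contention resolution from samples. arXiv:2611.08673, 2026.

Y. Feng, Y. Jin, X. Wu, and X. Xiang. Mean-only prophet inequalities. arXiv:2610.24711, 2026.

P. Flajolet, P. J. Grabner, P. Kirschenhofer, and H. Prodinger. On Ramanujan's Q-function. *J. Comput. Appl. Math.*, 58(1):103–116, 1995.

R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Tech. J.*, 45, 1966.

A. Harel. Convexity properties of the Erlang loss formula. *Oper. Res.*, 38(3), 1990.

A. A. Jagers and E. A. van Doorn. On the continued Erlang loss function. *Oper. Res. Lett.*, 5(1), 1986.

J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. arXiv:2107.02058, 2022.

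Y. Li, Z. Li, L. Liu, H. Wang, and Z. Yan. Online stochastic generalized assignment problem with demand learning. Preprint.

X. Wang, V.-A. Truong, and D. Bank. Online advance admission scheduling for services with customer preferences. Preprint, 2018.

T. Yoshinaga and Y. Kawase. Size-stochastic knapsack online contention resolution schemes. arXiv:2305.08622, 2023.

## Appendix A: Proofs

### A.1 Proofs for Section 2

**Lemma 2.1.** Let $x_{tuv}$ be the probability that item $t$ has type $v$ and is packed into $u$. Given its type, the item's demand is independent of this decision. Hence $\sum_{t,v}d_vx_{tuv}$ is the expected use of bin $u$, which is at most $c_u$. So $x$ is feasible for (1), and its value is the expected reward. ∎

**Lemma 2.2.** We use induction on $j$. The function $h=(\varphi_{j-1}-(1-\gamma))^+$ is convex and nondecreasing, and vanishes for $s\le0$. So does $\varphi_j$, which is an average of right shifts of $h$. Moreover, $\varphi_j\le h$ and $\varphi_j'=h-\varphi_j$. If $h(s)>0$, this is (2). If $h(s)=0$, then $\varphi_j(s)=0$ and both sides of (2) vanish. ∎

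### A.2 Proofs of Lemmas 3.2 and 3.3 and Theorem 3.4

For $\mu\in[0,1]$, put
$$\Phi_\mu(x,y)=y+\mu\bigl(x-y-(1-\gamma)\bigr)^+=\max\{y,\ (1-\mu)y+\mu(x-1+\gamma)\}.$$
This function is nondecreasing in both $x$ and $y$.

**Lemma 3.2(a).** Let $f_t(j)=\sum_i(i-j)^+\sigma_t(i)$. For $j\ge1$, the mass of $\sigma_t$ on $[j,\infty)$ is $f_t(j-1)-f_t(j)$. The rule $q_t$ rejects the highest mass $1-\gamma$. Therefore
$$f_{t+1}(0)=f_t(0)+\gamma\mu_t,\qquad f_{t+1}(j)=\Phi_{\mu_t}\bigl(f_t(j-1),f_t(j)\bigr). \tag{3}$$
By Lemma 2.2,
$$\varphi_j(s+\mu)\ge\varphi_j(s)+\mu\varphi_j'(s)=\Phi_\mu\bigl(\varphi_{j-1}(s),\varphi_j(s)\bigr).$$
Induction on $t$ gives $f_t(j)\le\varphi_j(\sum_{s<t}\mu_s)\le\varphi_j(k)$. Hence
$$\sigma_t([K,\infty))\le f_t(K-1)\le\varphi_{K-1}(k)\le1-\gamma,$$
so $q_t(j)=0$ for all $j\ge K$.

It follows that $\pi_t$ is supported on $\{0,\dots,K\}$, where $j+q_t(j)\le K$. Step 2 raises the mean of $\pi_s$ by $a_sy_s$. Averaging the inequality $j+q_t(j)\le K$ over $\pi_t$ proves (a).

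**Lemma 3.2(b).** For a nonincreasing function $g$ on the nonnegative integers, define
$$(P_tg)(j)=g(j)-\mu_tq_t(j)\bigl(g(j)-g(j+1)\bigr).$$
This lies between $g(j+1)$ and $g(j)$, so $P_tg$ is also nonincreasing. Write $\langle\pi,g\rangle=\sum_j\pi(j)g(j)$. Then
$$\langle\pi_{t+1},g\rangle=\langle\pi_t,g\rangle-y_t\sum_j\pi_t(j)q_t(j)\bigl(g(j)-g(j+1)\bigr).$$
The last sum is nonnegative and $\mathcal F_{t-1}$-measurable. Thus $\mathbb E\langle\pi_{t+1},g\rangle\ge\mathbb E\langle\pi_t,P_tg\rangle$. Likewise, $\langle\sigma_{t+1},g\rangle=\langle\sigma_t,P_tg\rangle$.

By induction, $\mathbb E\langle\pi_t,g\rangle\ge\langle\sigma_t,g\rangle$ for every nonincreasing $g$. Taking $g=q_t$ gives $\mathbb E[a_t]\ge\gamma$. ∎

**Lemma 3.3.** By induction $W_t$ has law $\rho_t$, so $\Pr[J_t=1]=a_t$. The mean of $\rho_t$ is $m_t=\sum_{s<t}a_sy_s$.

We claim that any two support points of $\rho_t$ differ by at most $1$. In an update, two moved pieces keep their distance, as do two unmoved pieces. Consider a piece moved from $w$ and a piece left at $w'$. The quantile rule gives $w\le w'$, so $w'-w\in[0,1]$. Their new difference $w'-w-y_t$ lies in $[-1,1]$, which proves the claim.

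Suppose $a_t>0$, and let $\theta$ be the threshold of $q[\rho_t,a_t]$. It is a support point, so all mass lies at or above $\theta-1$. The mass strictly below $\theta$ is less than $a_t$. Therefore $m_t>\theta-a_t$, and acceptance implies $W_t\le\theta<m_t+a_t$. ∎

**Theorem 3.4.** Condition on the whole demand sequence. This fixes the $a_t$ and leaves the law of the coins unchanged. By Lemmas 3.3 and 3.2(a), acceptance implies $W_t<k-1$. By Lemmas 3.3 and 3.2(b), $\Pr[J_t=1]=\mathbb E[a_t]\ge\Gamma_k$.

The distributions $\sigma_t$ and $\pi_t$ have at most $k$ atoms. Each update splits at most one atom of $\rho_t$, so $\rho_t$ has at most $t$ atoms. Its update is a merge of two sorted lists. ∎

### A.3 Proof of Theorem 3.5

Let $K=k-1$. Consider a magician with $\Pr[J_t=1]\ge\gamma$ for all $t$ on $\mathcal I_T$. Let $N_t$ count the unit demands accepted before time $t$.

Let $E$ be the event that the first accepted item has demand $1$. Decisions precede demands, so $\Pr[E]\le p$. Outside $E$, the inequality $N_t\ge K$ implies $W_t\ge K+\varepsilon$ and hence $J_t=0$. Thus $N_T\le K$ outside $E$, while $N_T\le K+1$ always. Consequently
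$$(N_T-(K-1))^+\le\mathbf 1[J_T=0]+2\cdot\mathbf 1_E.$$
With $\psi_t(j)=\mathbb E(N_t-j)^+$, this gives
$$\psi_T(K-1)\le1-\gamma+2p. \tag{4}$$

On the other hand, $\psi_{t+1}(0)\ge\psi_t(0)+\gamma p$, and for $j\ge1$,
$$\psi_{t+1}(j)=\psi_t(j)+p\Pr[J_t=1,\ N_t\ge j]\ge\Phi_p\bigl(\psi_t(j-1),\psi_t(j)\bigr).$$
By monotonicity of $\Phi_p$, the $\psi_t$ dominate the solution of (3) with $\mu_t=p$. That recursion is Euler's method for the Lipschitz system consisting of $\varphi_0'=\gamma$ and (2) for $1\le j\le K-1$.

As $T\to\infty$, we have $p\to0$ and $(T-1)p\to k$. If $\gamma$ is achievable for infinitely many $T$, then (4) yields $\varphi_{K-1}(k)\le1-\gamma$. Hence $\gamma\le\Gamma_k$. ∎

For the variant that allows acceptance whenever $W_t<k$, use Bernoulli$(k/T)$ demands and $K=k$. Then $(N_T-(k-1))^+\le\mathbf 1[J_T=0]$, and the same argument gives $\gamma\le\Gamma(k,k)$. On Bernoulli demands the two acceptance conditions coincide, so $\Gamma(k,k)=\gamma_k^*$.

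### A.4 Proof of Theorem 4.1

For each $u$, the $Y_t^u$ are independent of one another and of the magicians' coins. They lie in $[0,1]$ and have means at most $\mu_t^u\le1$. The capacity constraint in (1) gives $\sum_t\mu_t^u\le k$. So Theorem 3.4 applies.

When $J_t^u=1$, the actual use of bin $u$ is at most $\frac{c_u}k(k-1)\le c_u-1$, so the algorithm is safe. The decision $J_t^u$ is independent of the current type and routing. The expected reward is therefore
$$\sum_{t,u,v}r_{uv}x_{tuv}\Pr[J_t^u=1]\ge\Gamma_k\,\mathrm{LP}(\tilde{\mathbf d}).$$
If $\tilde d_v\le(1+\eta)d_v$, dividing an optimal solution of $\mathrm{LP}(\mathbf d)$ by $1+\eta$ makes it feasible for $\mathrm{LP}(\tilde{\mathbf d})$. This gives the second claim.

For tightness, choose $T$ with $\beta_T<\gamma$. There are finitely many deterministic safe policies on $\mathcal I_T$. By the minimax theorem, there are weights $w_t\ge0$ summing to $1$ such that every safe policy satisfies $\sum_tw_t\Pr[J_t=1]\le\beta_T$. Let type $t$ arrive at time $t$, with reward $w_t$ and the demand distribution of $\mathcal I_T$. Accepting every item is LP-feasible, so the LP value is $1$. ∎

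### A.5 Proof of Theorem 5.1: the guarantee

**A convexity fact.** Let $\omega>0$ be log-concave on $[0,\infty)$, and let $F(z)=\int_0^\infty e^{zs}\omega(s)\,ds$. Then $1/F$ is convex on any open interval where $F$ is finite.

To see this, let $S$ have density $e^{zs}\omega(s)/F(z)$. This density is log-concave, hence so is its survival function. Thus $\Pr[S>s+s']\le\Pr[S>s]\Pr[S>s']$. Integrating over $s,s'\ge0$ gives $\mathbb E S^2\le2(\mathbb ES)^2$. This says $FF''\le2(F')^2$, which is $(1/F)''\ge0$.

Write $\ell(x,R)=1/H(x-1,R)$. The fact has two consequences.

- The function $A(\cdot,R)$ is concave and increasing on $[0,\infty)$, with $A(0,R)=0$. Indeed, $B(0,R)=1$, and substituting $1+w=e^s$ gives $H(x,R)=\int_0^\infty e^{(x+1)s}e^{-R(e^s-1)}ds$.
- For $x\ge1$, the function $\ell(x,\cdot)$ is convex, because $(1+w)^{x-1}$ is log-concave.

**Identities.** We suppress the argument $R$. Integration by parts gives $RH(x)=1+xH(x-1)$, and differentiation gives $\partial_RH(x-1)=H(x-1)-H(x)$. For $x>0$ it follows that
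$$\frac1{A(x)}=\frac{RH(x)}{xH(x-1)}=1+\frac{\ell(x)}x,\qquad \partial_R\ell(x)=\frac{H(x)-H(x-1)}{H(x-1)^2}. \tag{5}$$
For $x\ge1$, we have $A(x)-A(x-1)=\frac{H(x)-H(x-1)}{RH(x)H(x-1)}$. Hence
$$\partial_R\frac1{A(x)}=\frac{A(x)-A(x-1)}{A(x)}. \tag{6}$$

**One step.** Fix $x>0$, $R'>0$ and $R=R'+\mu$. Put $a=A(x,R)$ and $a'=A(x,R')$. We find $\delta\ge0$ such that
$$A(x-y,R')\ge a'-y\delta\quad\text{for }0\le y\le1,\qquad\text{and}\qquad \frac1a-\frac1{a'}\ge\frac{\mu\delta}{a'}. \tag{7}$$

If $x\ge1$, take $\delta=a'-A(x-1,R')$. The first inequality follows from concavity. By (5), $1/A(x,\cdot)$ is convex, and by (6) its derivative at $R'$ is $\delta/a'$. This gives the second inequality.

If $0<x<1$, take $\delta=a'/x$. The first inequality follows from concavity when $y\le x$, and its right side is negative when $y>x$. Since $(1+w)(1+w')\ge1+w+w'$ and $x-1<0$, for every value of $R$ we have
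$$H(x-1)^2\le\iint_{w,w'\ge0} e^{-R(w+w')}(1+w+w')^{x-1}\,dw\,dw'=H(x)-H(x-1).$$
By (5), $\partial_R\ell\ge1$. Hence $1/a-1/a'\ge\mu/x=\mu\delta/a'$.

Now let $Y\in[0,1]$ have mean at most $\mu$. By (7),
$$(1-a)a'+a\,\mathbb E A(x-Y,R')\ge a'-a\mu\delta\ge a. \tag{8}$$
The inequality between the outer terms extends to $R'=0$ by dominated convergence.

**Conclusion.** The magician accepts only when $W_t<k-1$. In that case (8) gives $\mathbb E[A_{t+1}\mid\mathcal F_{t-1}]\ge A_t$. Otherwise $A_t=0$, and the same inequality is trivial. Optional stopping gives
$$\Pr[J_\tau=1]=\mathbb E[A_\tau]\ge A(k-1,k).$$
Expanding $(1+w)^{k-1}$ shows that $kH(k-1,k)=Q(k)$. So $A(k-1,k)=1-1/Q(k)$. ∎

### A.6 Proof of Theorem 5.1: optimality

Let $K=k-1$, and keep $N_t$ and $E$ from A.3. Let $\mathcal H_t$ be generated by the demands and decisions through time $t$, and put $\alpha_t=\Pr[J_t=1\mid\mathcal H_{t-1}]$. Define
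$$S_T=\alpha_T,\qquad S_t=\min\{\alpha_t,\ \mathbb E[S_{t+1}\mid\mathcal H_{t-1}]\}.$$
Then $(S_t)$ is a submartingale. At the first index $\tau$ with $S_\tau=\alpha_\tau$, we have $\Pr[J_\tau=1]=S_1$. An anytime $\gamma$-conservative magician therefore satisfies $\gamma\le S_1$.

Set $v_t(0)=0$ for all $t$. For $1\le j\le K$, set $v_T(j)=1$ and
$$v_t(j)=\frac{v_{t+1}(j)}{1+p\,\bigl(v_{t+1}(j)-v_{t+1}(j-1)\bigr)}. \tag{9}$$
By backward induction, $v_{t+1}(j-1)\le v_t(j)\le v_{t+1}(j)$. So $v$ is nondecreasing in both $t$ and $j$.

We claim that $S_t\le v_t(j)$ on every history in which an $\varepsilon$-item has been accepted and $N_t=K-j$. For $j=0$, the magician must reject, so $\alpha_t=0$. For $t=T$ and $j\ge1$, the claim is trivial. Otherwise, backward induction gives
$$S_t\le\min\bigl\{\alpha_t,\ v_{t+1}(j)-\alpha_tp\bigl(v_{t+1}(j)-v_{t+1}(j-1)\bigr)\bigr\}.$$
The right side is largest when its two terms are equal, and their common value is (9). This proves the claim.

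Let $n=\lfloor\sqrt T\rfloor$. Let $\nu$ be the first time $t$ at which an earlier item has been accepted, or $\alpha_t<1/4$, or $t=n+1$. Outside an event of probability at most $p+(3/4)^n$, either $\alpha_\nu<1/4$ or exactly one item has been accepted and its demand is $\varepsilon$. Hence
$$\gamma\le S_1\le\mathbb E[S_\nu]\le\max\{1/4,\ v_{n+1}(K)\}+p+(3/4)^n.$$

By (6), the functions $A(j,\cdot)$ solve
$$\partial_RA(j,R)=-A(j,R)\bigl(A(j,R)-A(j-1,R)\bigr),\qquad A(j,0)=1\quad(1\le j\le K).$$
This system is Lipschitz on $[0,1]^K$. Read backward in time, (9) is its Euler step up to an error $O(p^2)$. Since $(T-n-1)p\to k$, we obtain $v_{n+1}(K)\to A(K,k)=1-1/Q(k)$. This limit is at least $1/3$, so $\gamma\le1-1/Q(k)+o(1)$. ∎

### A.7 Proof of Corollary 5.2

Let $b_j=\prod_{i=1}^j(1-i/k)$, which is zero for $j\ge k$. Since $b_j-b_{j+1}=(j+1)b_j/k$, we have $\sum_j(j+1)b_j=k$. Also $b_ib_j\ge b_{i+j}$, with strict inequality when $i=j=1$. Therefore
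$$Q(k)^2=\sum_{i,j}b_ib_j>\sum_n(n+1)b_n=k.$$

The middle inequality follows by applying Theorem 3.5 to the Erlang magician.

For the last inequality, run the averaging magician on i.i.d. Bernoulli$(k/T)$ demands. Its expected use of capacity is at least $\Gamma_kk$ and at most $\mathbb E\min\{\mathrm{Bin}(T,k/T),k\}$. The latter tends to $k(1-e^{-k}k^k/k!)$. ∎

### A.8 Proof of Theorem 5.3

Fix $\lambda>0$ and $0\le\Delta\le k-1$. Run Steps 1 and 2 with $K=k-1$ on the observable inputs
$$y_t=J_tY_t+(1-J_t)\mu_t.$$
These satisfy $\mathbb E[y_t\mid\mathcal F_{t-1}]\le\mu_t$. Put $\hat a_t=(1-\frac{\Delta}{k-1})a_t$. Lemma 3.2 gives
$$\sum_{s<t}\hat a_sy_s\le k-1-\Delta,\qquad \mathbb E[1-\hat a_t]\le1-\Gamma_k+\frac\Delta{k-1}. \tag{10}$$
If $W_t>k-1$, reject. Otherwise use a fresh coin to accept with probability
$$z_t=\frac{\hat a_t}{\hat a_t+e^{2\lambda}(1-\hat a_t)}.$$

Let $M_t=W_t-\sum_{s<t}\hat a_sy_s$. Its increment is $J_t(1-\hat a_t)Y_t-(1-J_t)\hat a_t\mu_t$. Let $z\in\{0,z_t\}$ be the actual conditional probability of acceptance. By convexity of the exponential,
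$$\mathbb E\bigl[e^{\lambda(M_{t+1}-M_t)}\mid\mathcal F_{t-1}\bigr]\le1+z\mu_t\bigl(e^{\lambda(1-\hat a_t)}-1\bigr)-(1-z)\bigl(1-e^{-\lambda\hat a_t\mu_t}\bigr).$$
For $0\le\xi\le\lambda$, we have $e^\xi-1\le\xi e^\lambda$ and $1-e^{-\xi}\ge\xi e^{-\lambda}$. So the right side is at most
$$1+\lambda\mu_t\bigl[z(1-\hat a_t)e^\lambda-(1-z)\hat a_te^{-\lambda}\bigr].$$
The bracket is zero at $z=z_t$ and nonpositive at $z=0$. Hence $\mathbb E e^{\lambda M_t}\le1$.

By (10), $W_t>k-1$ implies $M_t>\Delta$, which has probability at most $e^{-\lambda\Delta}$. Since $1-z_t\le e^{2\lambda}(1-\hat a_t)$, we conclude that
$$\Pr[J_t=0]\le e^{2\lambda}\Bigl(1-\Gamma_k+\frac\Delta{k-1}\Bigr)+e^{-\lambda\Delta}.$$
Take $\lambda=k^{-1/4}\sqrt{\ln k}$ and $\Delta=k^{1/4}\sqrt{\ln k}$, which is at most $k-1$ for $k\ge2$. Then $e^{-\lambda\Delta}=1/k$. Corollary 5.2 gives $1-\Gamma_k\le k^{-1/2}$, so
$$\Pr[J_t=0]\le1-\Gamma_k+O\bigl(k^{-3/4}\sqrt{\log k}\bigr).\qquad∎$$
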